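# Listing Pareto optimal matchings in the Roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether all the Pareto optimal matchings of a Stable Roommates instance can be listed efficiently. For strict, possibly incomplete, preference lists we show that they can. Given a non-empty set $L$ of Pareto optimal matchings, our algorithm finds another one, or reports that $L$ is complete, in time polynomial in $|L|$ and the number of agents. The whole set can therefore be listed in incremental polynomial time. For bipartite instances we obtain the same conclusion even with ties, both for all Pareto optimal matchings and for those of maximum size. On the other hand, for non-bipartite instances in which two agents have ties, it is NP-complete to decide whether a given list of maximum Pareto optimal matchings omits one.

## 1 Introduction

An instance $I$ of the Stable Roommates problem (SR) consists of a graph $G=(A,E)$ with $n$ vertices, called *agents*, and $m$ edges. Each agent ranks his neighbours in a strict *preference list*. We write $M(a)$ for the partner of $a$ in a matching $M$. An agent compares matchings by his partners in them, and regards being unmatched as the worst outcome. He *weakly prefers* $M'$ to $M$ if he does not prefer $M$ to $M'$.

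We write $M'\preceq M$ if every agent weakly prefers $M'$ to $M$, and $M'\prec M$ if in addition some agent prefers $M'$. The matching $M$ is *Pareto optimal* if no $M'$ satisfies $M'\prec M$. A *blocking pair* of $M$ is an edge whose ends prefer each other to their outcomes in $M$.

Abraham and Manlove [1] studied Pareto optimality as a substitute for stability in SR. They showed that a Pareto optimal matching can be found greedily, and recognised, in $O(m)$ time, and that a largest one can be found in polynomial time. They also proved that it is NP-hard to find a smallest one, or one with the fewest blocking pairs.

Since Pareto optimal matchings differ in such respects, a planner may wish to inspect all of them. Their number can be exponential, so the running time has to be measured against the output. A listing algorithm runs in *incremental polynomial time* if, after producing $k$ distinct matchings, it produces another or correctly halts within time polynomial in $n$ and $k$. Our question is whether SR admits such an algorithm. In particular, can one tell efficiently that a list of Pareto optimal matchings is complete?

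Running the greedy algorithm of [1] under every ordering of the agents does not answer this. Apart from requiring $n!$ runs, it can miss Pareto optimal matchings, and even stable ones (see Example 1 in the Appendix).

We answer the question in the affirmative. Section 2 collects the tools, Section 3 gives the algorithm, and Section 4 proves it correct. The central point is that, if the list is incomplete, then some matching that it fails to dominate splits into single edges and pieces that already occur in listed matchings. There may be too many pieces to guess at once. We therefore add them one at a time, and force each partial result either to yield a new matching or to occur within a single listed matching.

In Section 5 we allow ties and consider *maximum* Pareto optimal matchings, that is, those of largest size. In bipartite instances, both all Pareto optimal matchings and the maximum ones can be listed in incremental polynomial time. In non-bipartite instances with ties, the maximum ones cannot be listed in time polynomial in the input and output unless P = NP.

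We end this section with related work. Stable matchings in SR can be listed efficiently [8], as can stable partitions [7]. The methods for stable matchings use rotations, which are specific to stability. Aziz et al. [3] gave a procedure that can reach any Pareto optimal outcome, up to indifference, under suitable choices, but this does not by itself give an efficient listing.

The closest listing result that we know concerns house allocation with ties, where only one side has preferences. There Krysta et al. [11, Theorem 3.11] give a bound that is factorial in the number of applicants. For house allocation with strict lists, Dodda and Shakya [4] describe the endowments that lead to a given Pareto optimal matching. Even in that setting it is NP-complete to decide whether some Pareto optimal matching uses a given house (see [2, Theorem 10]), which obstructs straightforward backtracking. We know of no earlier algorithm that is polynomial in the input and output, either for SR or for its bipartite special case.

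Comparing a missing solution with listed solutions that fail just one of its requirements is in the spirit of Lawler et al. [12]. Our hardness proof borrows the layered encoding of satisfiability from [6], and the device of a short list of obvious solutions from [9].

## 2 Preliminary definitions and results

Until Section 5, preference lists are strict and $L$ is a non-empty set of Pareto optimal matchings in $I$.

**Definition 1.** *A matching $M$ is* new *if no $S\in L$ satisfies $S\preceq M$.*

This property can be tested in $O(n|L|)$ time.

**Proposition 1.** *The set $L$ omits a Pareto optimal matching if and only if a new matching exists. From a new matching we can obtain a Pareto optimal matching outside $L$ in polynomial time.*

*Proof.* Let $M\notin L$ be Pareto optimal. If $S\preceq M$ for some $S\in L$, then $S\prec M$ by strictness, which is impossible. So $M$ is new.

Conversely, let $M$ be new. By [1, Section 3], a Pareto optimal $M'\preceq M$ can be found in $O(m^2)$ time. Definition 1 gives $M'\notin L$. □

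A *demand* requires a given agent to be matched within a given initial segment of his list. We can find a matching that meets a set of demands, if there is one, in polynomial time. To do so, delete the edges that the demands exclude, weight each remaining edge by the number of its ends that have a demand, and compute a maximum weight matching. If $M$ meets a set of demands and $S\preceq M$, then $S$ meets them too.

We use two classical results. A *bridge* is an edge that lies on no cycle.

**Proposition 2 (Kotzig [10]; see also [5]).** *If a non-empty graph has exactly one perfect matching, then that matching contains a bridge.*

**Proposition 3 (Gallai and Edmonds; see [13, Theorem 3.2.1]).** *Let $F$ be a graph with a matching that misses exactly one vertex. Let $D$ be the set of vertices $a$ such that $F-a$ has a perfect matching, and let $B$ be the set of vertices outside $D$ with a neighbour in $D$. Then $F[D]$ has exactly $|B|+1$ components, each of odd order.*

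## 3 Constructing new matchings from old ones

Our candidates are obtained by modifying a member of $L$ along two alternating paths.

**Definition 2.** *A* base *is a matching $M_0$ obtained from a member of $L$ by deleting at most one edge. An* arm *of $M_0$ is a possibly empty sequence of distinct agents $\langle a_1,b_1,\dots,a_r,b_r\rangle$ such that:*

1. *$a_1$ is unmatched in $M_0$;*
2. *$\{a_q,b_q\}\in E\setminus M_0$ for $1\le q\le r$;*
3. *$\{b_q,a_{q+1}\}\in M_0$ for $1\le q<r$.*

*The edges $\{a_q,b_q\}$ are its* forward edges. *Two disjoint arms $P_1,P_2$* yield *the matching that consists of their forward edges and the edges of $M_0$ that meet neither arm.*

*The triple $(M_0,P_1,P_2)$ is a* splice *if there is some $S\in L$ such that the forward edges of each arm can be cut, in order, into four possibly empty runs of the following kinds. The first run lies in $S$. The second and the fourth each lie in some member of $L$. The third has at most one edge.*

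Once the base and the preceding part of an arm (or its first agent) are fixed, a run lying in a member of $L$ is determined by that member and its length. A splice involves at most six members of $L$: one for the base, one for both first runs, and two more for each arm. Hence all splices can be generated in $|L|^6n^{O(1)}$ time.

Next we attach demands to a splice. Their purpose is to stop a Pareto improvement from undoing its forward edges.

Let $M$ be the matching that the splice yields. Let $\Gamma$ be the graph on the agents matched in $M$ whose edges are those of $M$, the blocking pairs of $M$ between these agents, and all edges along $P_1$ and $P_2$. If $P_i$ is non-empty and has last agent $v$, define
$$D_i=\{a\in V(\Gamma)\setminus\{v\}:\ \Gamma-v-a\text{ has a perfect matching}\},$$
and let $T_i$ consist of $D_i$ and its neighbours in $\Gamma$. If $P_i$ is empty, let $D_i=T_i=\emptyset$. Put $D=D_1\cup D_2$ and $T=T_1\cup T_2$.

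**Definition 3.** *A matching $M'$ in $G$ is a* completion *of the splice if:*

1. *every agent in $T$ weakly prefers $M'$ to $M$;*
2. *whenever $a\in D$ prefers an agent $b\notin T$ to $M(a)$, the agent $b$ is matched in $M'$ and prefers $M'(b)$ to $a$.*

These conditions are demands, so a completion can be found in polynomial time if one exists.

**Lemma 1.** *Let $P_i=\langle a_1,b_1,\dots,a_r,b_r\rangle$ be a non-empty arm of a splice that yields $M$. Then $a_1,\dots,a_r\in D_i$. Moreover $M$ contains a perfect matching of $\Gamma[T_i]$, and so does every completion.*

*Proof.* In $M$, replace $\{a_q,b_q\},\dots,\{a_r,b_r\}$ by $\{b_q,a_{q+1}\},\dots,\{b_{r-1},a_r\}$. The result is a perfect matching of $\Gamma-b_r-a_q$, so $a_q\in D_i$. In particular $b_r\in T_i\setminus D_i$.

By Proposition 3 applied to $\Gamma-b_r$, the graph $\Gamma[D_i]$ has exactly $|T_i\setminus D_i|$ components, all odd. A matching that covers $D_i$ by edges of $\Gamma$ must join each component to $T_i\setminus D_i$. It therefore contains a perfect matching of $\Gamma[T_i]$. This applies to $M$.

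Now let $M'$ be a completion and let $a\in D_i$. By Condition 1, $a$ has a partner $b$ in $M'$, and either $b=M(a)$ or $a$ prefers $b$ to $M(a)$. In the latter case Condition 2 forces $b\in T$. Then Condition 1 shows that $\{a,b\}$ blocks $M$. In both cases $\{a,b\}$ is an edge of $\Gamma$, so the preceding paragraph applies to $M'$. □

The algorithm is shown in Figure 1. It may choose any completion.

```
for each splice
    let M be the matching that it yields;
    if M is new
        output a Pareto optimal matching S ⪯ M and halt;
    if the splice has a completion
        compute one completion M';
        if M' is new
            output a Pareto optimal matching S ⪯ M' and halt;
report that L is complete;
```

**Fig. 1.** Algorithm Next-POM.

## 4 Correctness of the algorithm

Throughout this section we suppose that $L$ omits a Pareto optimal matching. We must show that the algorithm encounters a new matching.

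### The structure of a missing matching

A *witness* is a pair $(N,W)$, where $N$ is a matching and $W\subseteq A$, such that for every $S\in L$ some agent in $W$ prefers $N$ to $S$. A witness exists by Proposition 1. Fix one with $|W|$ minimum. Then $W\ne\emptyset$, and $N$ covers $W$, because an unmatched agent could be removed from $W$.

For this $W$, choose $N$ to minimise the sum of the ranks that the agents in $W$ give their partners. Finally, delete from $N$ any edge with no end in $W$. Every matching that contains $N$ is new.

Let $H$ be the spanning subgraph of $G$ that contains an edge $e$ if and only if each end of $e$ in $W$ likes the other end at least as much as his partner in $N$. A set $Y$ of agents is *closed* if it is a union of edges of $N$. We then write $N[Y]$ for the set of these edges.

**Lemma 2.**

*(i) Every matching in $H$ that covers $W$ contains $N$. In particular, if $Y$ is closed, then $N[Y]$ is the only perfect matching of $H[Y]$.*

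*(ii) For each $z\in W$ there is some $S_z\in L$ with the following property. Let $S_z^-$ be obtained from $S_z$ by deleting the edge at $z$, if there is one. Then $S_z^-$ lies in $H$ and covers every agent of $W$ other than $z$ and $S_z(z)$.*

*Proof.* (i) If $M$ is such a matching, then every agent in $W$ weakly prefers $M$ to $N$. So $(M,W)$ is a witness. The choice of $N$ gives $M(a)=N(a)$ for all $a\in W$, and hence $N\subseteq M$. For the second statement, replace $N[Y]$ in $N$ by any perfect matching of $H[Y]$.

(ii) The pair $(N,W\setminus\{z\})$ is not a witness. Hence there is some $S_z\in L$ that every agent in $W\setminus\{z\}$ weakly prefers to $N$. This matching has the stated property. □

The following parity argument locates parts of $N$ within the matchings $S_z$.

**Lemma 3.** *Let $z\in W$ and $B\subseteq A\setminus\{z\}$, and put $k=|B|$. Let $X_1,\dots,X_k,Y$ be disjoint subsets of $W\setminus(B\cup\{z\})$, where each $X_i$ has odd size and $Y$ is closed. Suppose that every edge of $H$ leaving one of these sets ends in $B\cup\{z\}$. Then $N[Y]\subseteq S_z$.*

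*Proof.* For each of these sets $X$, let $d(X)$ count the agents of $X$ that $S_z^-$ does not match within $X$. Then $d(X)\equiv|X|\pmod 2$. Every agent counted is matched into $B$ or is $S_z(z)$, so the counts total at most $k+1$. Each $d(X_i)$ is at least 1 and $d(Y)$ is even. Hence $d(Y)=0$, and the result follows from Lemma 2(i). □

We now remove pieces from $H$. Put $Z_0=\emptyset$. Given $Z_{j-1}$, choose if possible a set $X_j\subseteq W\setminus Z_{j-1}$ such that exactly one edge of $H-Z_{j-1}$ leaves $X_j$, and this edge belongs to $N$. Denote the edge by $\{u_j,v_j\}$, where $u_j\in X_j$, and put
$$Z_j=Z_{j-1}\cup X_j\cup\{v_j\}.$$
Suppose that the process stops after $k\ge0$ steps, and write $Z=Z_k$.

**Lemma 4.** *For $1\le j\le k$, the sets $X_j\setminus\{u_j\}$ and $Z_j$ are closed, and $|X_j|$ is odd. Every edge of $H$ leaving $X_j$ ends in $\{v_1,\dots,v_j\}$. Moreover $N[X_j\setminus\{u_j\}]\subseteq S_{u_j}$.*

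*Proof.* Assume inductively that $Z_{j-1}$ is closed. Every agent of $X_j$ is then matched by $N$ outside $Z_{j-1}$, and only $u_j$ is matched outside $X_j$. This proves the first statement.

No edge of $H$ joins $X_j$ to $X_i$ with $i<j$, since it would be a second edge leaving $X_i$ in $H-Z_{i-1}$. This proves the second statement.

For the last, apply Lemma 3 with $z=u_j$, $B=\{v_1,\dots,v_{j-1}\}$, the odd sets $X_1,\dots,X_{j-1}$, and $Y=X_j\setminus\{u_j\}$. □

**Lemma 5.** *Let $Y$ be the vertex set of a component of $H[W\setminus Z]$. Then:*

*(i) $Y$ is closed, and all edges of $H-Z$ leaving $Y$ end at a single agent $o\notin W\cup Z$, who is unmatched in $N$;*

*(ii) $H[Y]$ has a bridge $\{y_1,y_2\}\in N$, with sides $Y_1\ni y_1$ and $Y_2\ni y_2$, such that $N[Y_i\setminus\{y_i\}]\subseteq S_{y_i}$ for $i=1,2$.*

*Proof.* (i) Delete from $H-Z$ all edges with no end in $W$, and let $Q$ be the component containing $Y$. Every edge of $N$ that meets $Q$ lies in $Q$. Form a graph $Q^*$ from two copies of $Q$ by joining the two copies of each agent outside $W$.

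One perfect matching of $Q^*$ consists of both copies of the edges of $N$ in $Q$, together with the joining edges at agents unmatched in $N$. It is the only one. Indeed, any perfect matching induces in each copy of $Q$ a matching that covers the agents of $W$ in $Q$. Adding the edges of $N$ outside $Q$ and applying Lemma 2(i), we see that it contains the edges of $N$ in $Q$. It contains no other edge of $Q$, because every such edge meets $W$.

By Proposition 2, this perfect matching contains a bridge of $Q^*$. Suppose that the bridge is a copy of an edge $e\in N$. Then $e$ is a bridge of $Q$. If both sides of $e$ contained an agent outside $W$, the other copy of $Q$ would provide a cycle through the bridge. So one side lies in $W$. This side could have been chosen as $X_{k+1}$, a contradiction.

Hence the bridge is the joining edge of an agent $o\notin W$ who is unmatched in $N$. Any two joining edges lie on a common cycle, so $o$ is the only agent of $Q$ outside $W$. Statement (i) follows.

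(ii) By Lemma 2(i) and Proposition 2, $H[Y]$ has a bridge $\{y_1,y_2\}\in N$. Each $Y_i\setminus\{y_i\}$ is closed, so each $|Y_i|$ is odd. By (i) and Lemma 4, every edge of $H$ leaving $Y$ ends in $B=\{v_1,\dots,v_k,o\}$. Apply Lemma 3 with this $B$, with $z=y_1$, the odd sets $X_1,\dots,X_k,Y_2$, and the closed set $Y_1\setminus\{y_1\}$. The case $i=2$ is symmetric. □

### Assembling the pieces

Fix $w\in W$ and take $M_0=S_w^-$ as the base. Call a pair of disjoint arms $(P_1,P_2)$ *faithful* if all their forward edges lie in $N$, the arm $P_1$ is empty or starts at $w$, and the arm $P_2$ is empty or starts at $S_w(w)$.

The matching $M$ yielded by a faithful pair lies in $H$. An agent of $W$ who is unmatched in $M$ is called *exposed*. The component of the symmetric difference $M\oplus N$ that contains an exposed agent $x$ is a path $C_x$. It starts at $x$ with an edge of $N$.

**Lemma 6.** *Let a faithful pair yield $M$.*

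*(i) There are at most two exposed agents, and they can be assigned to distinct arms so that the following holds. Appending to the arm of $x$ any initial segment of $C_x$ that ends with an edge of $N$ gives a faithful pair. The matching that this pair yields still contains $M\cap N$.*

*(ii) Every edge of $N\setminus M$ lies on $C_x$ for some exposed agent $x$.*

*Proof.* (i) An exposed agent $x$ lies on neither arm. If $x$ is unmatched in $M_0$, then $x$ is $w$ or $S_w(w)$ by Lemma 2(ii), and the corresponding arm is empty. Otherwise $M_0(x)$ lies on an arm, and must be its last agent. In either case assign $x$ to that arm. Each arm receives at most one agent.

On both arms $M$ agrees with $N$, so $C_x$ avoids them. An edge that avoids both arms belongs to $M$ if and only if it belongs to $M_0$. Thus the extended sequence is an arm, and the pair remains faithful. The edges of $M\cap N$ are disjoint from $C_x$, so they are retained.

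(ii) Let $C$ be a component of $M\oplus N$ with no exposed agent. Then $N\oplus C$ is a matching in $H$ that covers $W$. By Lemma 2(i), $C$ contains no edge of $N$. □

The next lemma allows the runs of a splice to be merged.

**Lemma 7.** *Suppose that a faithful pair forms a splice with $M_0$ and yields a matching $M\supseteq N[Z_j]$. Suppose also that each non-empty arm ends at one of $v_1,\dots,v_j$. Then $N$ is a completion, and every completion contains all forward edges of both arms.*

*Proof.* First, $\Gamma$ is a subgraph of $H$. The edges of $M$ and of the arms lie in $M_0\cup N$. For a blocking pair in $\Gamma$, each end in $W$ prefers the other end to his partner in $M$, and hence to his partner in $N$.

Let $P_i$ end at $v_h$. In $\Gamma-v_h$, the $h$ odd sets $X_1,\dots,X_h$ have outside neighbours only among $v_1,\dots,v_{h-1}$. So every matching of $\Gamma-v_h$ misses an agent in one of these sets. Therefore
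$$D_i\subseteq X_1\cup\dots\cup X_h\qquad\text{and}\qquad T_i\subseteq Z_j .$$

It follows that $N$ agrees with $M$ on $T$, so $N$ satisfies Condition 1 of Definition 3. For Condition 2, suppose that $a\in D$ prefers $b\notin T$ to $M(a)=N(a)$. There are two cases.

- *Case (i): $b\in Z_j$.* Then $b$ is matched in $M$ to $N(b)$. As $b\notin T$, the edge $\{a,b\}$ is not in $\Gamma$, so it does not block $M$. Hence $b$ prefers $N(b)$ to $a$.
- *Case (ii): $b\notin Z_j$.* By Lemma 4, $\{a,b\}$ is not in $H$. Since $a$ prefers $b$ to $N(a)$, this means that $b\in W$ and that $b$ prefers $N(b)$ to $a$.

Thus $N$ is a completion.

By Lemma 1, $M$ matches $T_i$ within itself, so $T_i$ is closed. By the same lemma every completion contains a perfect matching of $H[T_i]$, which must be $N[T_i]$ by Lemma 2(i). Each forward edge of $P_i$ belongs to $N$ and meets $D_i$, so it lies in $N[T_i]$. □

**Theorem 1.** *Let $I$ be an SR instance with strict preference lists, and let $L$ be a non-empty set of Pareto optimal matchings in $I$. Algorithm Next-POM finds a Pareto optimal matching outside $L$, or correctly reports that there is none, in $|L|^7n^{O(1)}$ time.*

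*Proof.* The running time follows from Section 3, and any matching that is output is correct by Proposition 1. Suppose for a contradiction that $L$ is incomplete but the algorithm encounters no new matching.

We claim that for each $j$ with $0\le j\le k$ there is a faithful pair such that:

(a) the matching $M$ that it yields contains $N[Z_j]$;

(b) each non-empty arm ends at one of $v_1,\dots,v_j$;

(c) a single member of $L$ contains all forward edges of both arms.

For $j=0$, take both arms empty. Now let the claim hold for $j-1$. By (a), all edges of $M\oplus N$ lie in $H-Z_{j-1}$. Also $e=\{u_j,v_j\}$ is the only edge of $M\cup N$ that leaves $X_j$. We distinguish two cases.

*Case (i): $e\in M$.* No edge of $M\cup N$ leaves the even set $X_j\setminus\{u_j\}$, so this set contains zero or two exposed agents.

Suppose that it contains two. They are then the ends of one path $C_x$ inside this set, and $C_x$ contains all of $N\setminus M$ by Lemma 6(ii). Append $C_x$ to the arm of $x$. By (c) and Lemma 4 we obtain a splice, in which the second run of this arm lies in $S_{u_j}$. The splice yields a matching that contains $N$ and so is new, a contradiction.

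Hence the set contains no exposed agent. Lemma 6(ii) now gives $N[X_j\setminus\{u_j\}]\subseteq M$, and the same pair satisfies the claim for $j$.

*Case (ii): $e\notin M$.* The odd set $X_j$ contains exactly one exposed agent $x$. All its other agents are matched in both $M$ and $N$. So $C_x$ leaves $X_j$ through $e$, and it cannot return.

A path that starts at an exposed agent and meets $X_j$ must contain $x$ or $e$. By Lemma 6(ii), the segment of $C_x$ from $x$ to $v_j$ therefore contains every edge of $N[Z_j]\setminus M$. Append this segment to the arm of $x$. The resulting faithful pair satisfies (a) and (b) for $j$.

This pair forms a splice. The old forward edges are the first runs, the further edges inside $X_j$ form a run in $S_{u_j}$, and $e$ is the third run. By Lemma 7 the splice has a completion, so the algorithm computes one, say $M'$. As $M'$ is not new, some $S\in L$ satisfies $S\preceq M'$. Then $S$ is also a completion. By Lemma 7, $S$ contains all forward edges of both arms. This gives (c) and proves the claim.

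Finally take the pair for $j=k$. Each exposed agent $x$ lies in a set $Y$ as in Lemma 5. The path $C_x$ avoids $Z$, so it stays in $Y$, except that it may finish with an edge of $M$ leading to $o$. It crosses the bridge $\{y_1,y_2\}$ at most once. By Lemma 5(ii), its edges in $N$ consist of a run in one of $S_{y_1},S_{y_2}$, followed possibly by the bridge and a run in the other.

Append each such path, up to its last edge in $N$, to the appropriate arm. A path that joins two exposed agents is appended only once. By (c) the result is a splice, and by Lemma 6 it yields a matching that contains $N$. This matching is new, a contradiction. □

**Corollary 1.** *The Pareto optimal matchings of an SR instance with strict preference lists can be listed in incremental polynomial time. If there are $p$ of them, then a smallest Pareto optimal matching, and a matching with the fewest blocking pairs, can each be found in time polynomial in $n$ and $p$.*

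*Proof.* Start with one Pareto optimal matching and apply Theorem 1 repeatedly. A matching with the fewest blocking pairs is Pareto optimal [1, Corollary 1], so both optimisation problems can be solved by scanning the list. □

## 5 Ties and maximum Pareto optimal matchings

We now allow ties in the preference lists, with $\preceq$, $\prec$ and Pareto optimality defined as before. If $M'\preceq M$, then $M'$ covers every agent that $M$ covers. Hence the maximum Pareto optimal matchings are exactly the Pareto optimal maximum matchings of $G$.

### The bipartite case

In a bipartite graph, Hall's condition can take the place of the parity arguments above. This allows us to handle both ties and a size constraint. The proof of the following result is in the Appendix.

**Theorem 2.** *Let $G$ be bipartite, with ties allowed. Then the Pareto optimal matchings can be listed in incremental polynomial time, and so can the maximum Pareto optimal matchings. The same holds for house allocation with ties, where the vertices on one side are indifferent among all outcomes, including being unmatched.*

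### Hardness in the non-bipartite case

Let Another-Max-POM be the following problem. We are given a Roommates instance with ties and a set $L$ of maximum Pareto optimal matchings, and must decide whether there is a maximum Pareto optimal matching outside $L$.

**Theorem 3.** *Another-Max-POM is NP-complete, even if the lists of two agents are single ties and all other lists are strict.*

*Proof.* Pareto optimality can be checked by a weighted matching computation, so the problem is in NP. We reduce from SAT, assuming that the formula has at least one clause and no empty clause.

Create a sequence of *layers* of *nodes*. First comes one layer for each variable, with two nodes labelled by its two literals. Then comes one layer for each clause, with one node labelled by each of its literals. Every node $x$ gives two adjacent agents $x^-$ and $x^+$, called *mates*. There are two further agents $r_1,r_2$, and three further kinds of edge.

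- *Links* join $r_1$ to $x^-$ for $x$ in the first layer, $x^+$ to $y^-$ whenever $y$ is in the layer after that of $x$, and $y^+$ to $r_2$ for $y$ in the last layer.
- *Return edges* join $r_1$ to $x^+$ for every variable node $x$, and $r_2$ to $y^-$ for every clause node $y$.
- *Conflict edges* join $x^-$ to $y^+$ whenever a variable node $x$ and a clause node $y$ have complementary labels.

Each of $r_1,r_2$ is indifferent among his neighbours. Every other agent ranks his mate first, then his return or conflict edges, and then his links, in any strict order within these groups.

For each conflict edge $\{x^-,y^+\}$, let $S_{xy}$ consist of $\{r_1,x^+\}$, $\{x^-,y^+\}$, $\{y^-,r_2\}$ and the mate edges of all other nodes. Let $L$ be the set of these perfect matchings.

Each $S_{xy}$ is Pareto optimal. For if $M\preceq S_{xy}$, then $M$ is perfect and keeps the mate edges of all other nodes. The agent $x^-$ cannot use a link, so $r_1$ is matched to $x^+$. Similarly $r_2$ is matched to $y^-$, and so $M=S_{xy}$. Thus $L$ is a valid input, and the maximum Pareto optimal matchings are the perfect ones.

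Suppose that the formula has a satisfying assignment. Select a node with a true label from each layer. Let $N$ consist of the links from $r_1$ to $r_2$ through the selected nodes, and the mate edges of the other nodes. Of two nodes $x,y$ with complementary labels, at least one is not selected, and its agents prefer $N$ to $S_{xy}$. Hence any Pareto optimal $N'\preceq N$ is perfect and lies outside $L$.

Conversely, let $M\notin L$ be perfect and Pareto optimal. Suppose that $M$ contains a conflict edge $\{x^-,y^+\}$. Then $S_{xy}\preceq M$. Since $M\ne S_{xy}$ and every edge has an end with a strict list, $S_{xy}\prec M$, a contradiction. So $M$ has no conflict edge.

The symmetric difference of $M$ and the set of mate edges contains a path from $r_1$ to $r_2$. If this path began with a return edge, it would be forced backwards through the variable layers. It would reach an agent $x^-$ in the first layer, from whom it could continue only to $r_1$, which is impossible. So it begins with a link. It is then forced forwards, through one node of each layer, using only links and mate edges.

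If two of these nodes formed a conflict $\{x^-,y^+\}$, we would have $S_{xy}\prec M$. So the variable nodes on the path define an assignment under which every clause node on the path has a true label. The formula is therefore satisfiable. □

It follows that, unless P = NP, the maximum Pareto optimal matchings of a Roommates instance with ties cannot be listed in time polynomial in the input and output. Otherwise we could run the listing algorithm for the time allowed for $|L|$ outputs, and see whether it halts having produced exactly $L$.

## 6 Concluding remarks

Two non-bipartite cases remain open: listing only the maximum Pareto optimal matchings when lists are strict, and listing all Pareto optimal matchings when there are ties. Theorem 3 shows that the combination of the two is hard. Also, Algorithm Next-POM stores the entire list, and its polynomial has a high degree. It would be interesting to know whether the Pareto optimal matchings of an SR instance can be listed in polynomial space, in total time polynomial in the input and output, or with a delay polynomial in $n$ alone.

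## Appendix

**Example 1.** Take agents $a_i,b_i$ for $i\in\{0,1,2\}$, with subscripts modulo 3 and the following lists:
$$a_i:\ b_i\ \ b_{i+1}\ \ b_{i+2}\qquad\qquad b_i:\ a_{i+1}\ \ a_{i+2}\ \ a_i .$$
The matching $\{\{a_i,b_{i+1}\}:0\le i\le2\}$ gives everyone his second choice. Every agent is ranked last by his first choice, so this matching is stable, and hence Pareto optimal [1, Proposition 4]. The greedy algorithm of [1] always gives the first agent in its ordering his first choice, so it never produces this matching. □

**Proof of Theorem 2.** Call the two sides men and women, and let their sizes be $n_1$ and $n_2$. For an edge $e$ at an agent $a$, let $\rho_a(e)$ be its rank in the list of $a$, where tied edges have equal rank.

*Reduction to perfect matchings.* To list all Pareto optimal matchings, add $n_2$ dummy men and $n_1$ dummy women, each adjacent to everyone on the other side. To list the maximum ones, let $\nu$ be the size of a maximum matching. Add instead $n_2-\nu$ dummy men and $n_1-\nu$ dummy women, each adjacent to the original agents on the other side. Original agents give dummies rank $n+1$. Dummies give every edge rank 1, as do houses in the house allocation case.

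The perfect matchings of the enlarged graph restrict to exactly the matchings, or respectively the maximum matchings, of $G$. The *profile* $\rho(M)$ of a perfect matching $M$ is the vector of the ranks $\rho_a(M)$ that the agents receive. For an integer vector $\tau$, let $G_\tau$ consist of the edges $e$ with $\rho_a(e)\le\tau_a$ at both ends $a$.

It suffices to list the componentwise minimal profiles. For each such profile $\tau$, the distinct restrictions to $G$ of the perfect matchings of $G_\tau$ can be listed with polynomial delay. To do so, branch on the original edges and test each branch for a perfect matching.

So let $L$ be a non-empty set of perfect matchings with minimal profiles. Call a perfect matching $N$ *new* if no $S\in L$ has $\rho(S)\le\rho(N)$. For any $N$, a perfect matching of least total rank in $G_{\rho(N)}$ has a minimal profile. This provides the first member of $L$, and provides a further profile whenever $N$ is new. It remains to find a new matching if there is one.

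*The algorithm.* Try all combinations of the following choices, with numerical values ranging over $1,\dots,n+1$.

1. Choose $S\in L$ and an agent $w$. By symmetry we describe the case where $w$ is a man. Let $M_0$ be $S$ without its edge at $w$. Obtain $\sigma$ from $\rho(S)$ by choosing a value for the entry of $w$.
2. Choose $S'\in L$ and a possibly empty initial segment $Q$ of the path from $w$ in $M_0\oplus S'$. Put $\tau_a=\max\{\sigma_a,\rho_a(S')\}$ for $a$ on $Q$, and $\tau_a=\sigma_a$ otherwise.
3. Choose an agent $c$, and reset $\tau_c$ to a chosen value.

Let $\tau'$ be $\tau$ with the entry of $c$ reduced by 1. Let $D$ and $B$ be the sets of men and women reachable from $w$ by $M_0$-alternating paths in $G_{\tau'}$, and put $T=D\cup B\cup\{c\}$. In this proof, a *completion* is a perfect matching $M'$ such that:

- $\rho_a(M')\le\tau_a$ for all $a\in T$;
- $\rho_b(M')<\rho_b(e)$ for every edge $e=\{a,b\}$ with $a\in D$, $b\notin T$ and $\rho_a(e)\le\tau'_a$.

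Compute a perfect matching of $G_\tau$ and a completion, where these exist, and test each for being new. The total time is $|L|^3n^{O(1)}$.

*Correctness.* Suppose that a new matching $N_0$ exists but the algorithm finds none. Let $W$ be a minimal set of agents such that every member of $L$ gives some agent of $W$ a worse rank than $N_0$ does. Fix $w\in W$. By minimality, some $S\in L$ has $\rho_a(S)\le\rho_a(N_0)$ for all $a\in W\setminus\{w\}$. Use this $S$ and $w$ in Step 1, with $\sigma_w=\rho_w(N_0)$.

Let $\theta$ be a minimal vector such that $\sigma\le\theta\le\max\{\sigma,\rho(N_0)\}$ and $G_\theta$ has a perfect matching. On $W$ we have $\theta\le\rho(N_0)$, so every perfect matching of $G_\theta$ is new.

Call an agent $a$ *raised* if $\theta_a>\sigma_a$. By minimality, every perfect matching of $G_\theta$ gives each raised agent $a$ rank exactly $\theta_a$. Since $M_0$ lies in $G_\sigma$, we obtain the following.

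$(*)$ Every $M_0$-augmenting path in $G_\theta$ visits each raised agent $a$, and its edge at $a$ outside $M_0$ has rank $\theta_a$ for $a$.

Fix such a path $P=\langle a_1,b_1,\dots,a_r,b_r\rangle$ with $a_1=w$, and put $N=M_0\oplus P$. Let $c_1,\dots,c_k$ be the raised agents in order along $P$. Let $\theta^j$ agree with $\theta$ on $c_1,\dots,c_j$ and with $\sigma$ elsewhere.

We show by induction that Step 2 can produce each $\theta^j$. This is a contradiction for $j=k$, since Step 3 may leave the vector unchanged, and the algorithm then finds a perfect matching of $G_\theta$.

For $j=0$, take $Q$ empty. If Step 2 produces $\theta^{j-1}$, then Step 3 produces $\tau=\theta^j$ with $c=c_j$. Let $c\in\{a_i,b_i\}$, and let $\theta'$ be $\theta$ with the entry of $c$ reduced by 1.

The graph $G_{\theta'}$ has no augmenting path, and it contains every edge of $P$ except $\{a_i,b_i\}$. So the agents of $P$ reachable from $w$ by alternating paths in $G_{\theta'}$ are exactly $a_1,b_1,\dots,a_i$, because from any later agent we could continue to $b_r$. Hence $\theta'$ and $\tau'$ agree on all agents reachable in $G_{\theta'}$. Since $\tau'\le\theta'$, these agents form exactly the set $D\cup B$. In particular, $M_0$ matches $B$ onto $D\setminus\{w\}$, and $\tau$ agrees with $\theta$ on $T$.

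The matching $N$ is a completion. The first condition holds because $N$ lies in $G_\theta$. An edge $e=\{a,b\}$ as in the second condition is not in $G_{\theta'}$, so $\rho_b(e)>\theta_b\ge\rho_b(N)$. The algorithm therefore computes a completion. As this is not new, some $S'\in L$ has a profile at most as large, and $S'$ is a completion too.

By the two conditions, any edge of $S'$ from $D$ to a woman outside $B$ contains $c$ and has rank exactly $\theta_c$ for $c$. Since $|D|=|B|+1$, there is exactly one such edge. So the path from $w$ in $M_0\oplus S'$ stays in $T$ until it reaches $c$. Let $Q$ be its segment from $w$ to $c$. By the first condition, $Q$ lies in $G_\theta$.

Following $Q$ by the part of $P$ after $c$ gives an augmenting path in $G_\theta$. By $(*)$, $Q$ contains $c_1,\dots,c_{j-1}$, and $S'$ gives each of them his rank in $\theta$. We have seen that the same holds for $c$. Every other agent $a$ on $Q$ has $\rho_a(S')\le\tau_a=\sigma_a$. Hence Step 2 produces $\theta^j$ from $S'$ and $Q$, which completes the induction. □
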